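# A short proof of the convergence rate of the fixed-point iteration for $X\pm A^*X^{-1}A=I$ with normal $A$

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal positive definite solutions $X_L$ of the equations $X\pm A^*X^{-1}A=I$ can be computed by fixed-point iteration. Ivanov, Hasanov and Uhlig proposed the initial matrix $\beta I$, where $\beta$ is determined by $\|A\|$. Suppose that $A$ is normal, with $\|A\|\le\frac12$ for the plus equation. Fital and Guo proved that the rate of convergence from $\beta I$ is then the square of the second largest distinct modulus among the eigenvalues of $X_L^{-1}A$, when there is more than one such modulus. We give a short, self-contained proof that treats both equations at once. The iteration splits into scalar recurrences, and a classical substitution turns each nonconstant one into a geometric sequence. The proof also gives the error at every step exactly.

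## 1 Introduction

This note concerns the plus equation
$$X+A^*X^{-1}A=I \tag{1}$$
and the minus equation
$$X-A^*X^{-1}A=I, \tag{2}$$
with $A\in\mathbb C^{n\times n}$. In a formula containing $\pm$ or $\mp$, the upper sign belongs to (1) and the lower sign to (2). The norm $\|\cdot\|$ is the spectral norm, and $\rho(\cdot)$ is the spectral radius. For Hermitian matrices, $X\le Y$ means that $Y-X$ is positive semidefinite.

Engwerda, Ran and Rijkeboer [4] showed that the positive definite solutions of (1), if there are any, have a largest member $X_L$. Ferrante and Levy [5] showed that (2) has exactly one positive definite solution, also written $X_L$. Both papers obtain $X_L$ from the following iteration, with $\gamma=1$.

**Algorithm 1**
$$X_0=\gamma I,\qquad X_{k+1}=f(X_k):=I\mp A^*X_k^{-1}A,\qquad k=0,1,\ldots$$

For $\gamma=1$ the rate of convergence
$$r=\limsup_{k\to\infty}\|X_L-X_k\|^{1/k}$$
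is at most $\rho(X_L^{-1}A)^2$; see Guo and Lancaster [7]. This bound can equal $1$ for the plus equation. Ivanov, Hasanov and Uhlig [10] obtained faster convergence by choosing $\gamma$ from the extreme singular values of $A$. For their choice $\gamma=\beta$, recalled in Section 2, Fital and Guo [6, Theorems 5 and 8] determined $r$ when $A$ is normal, with $\|A\|\le\frac12$ in (1). The eigenvalues of $X_L^{-1}A$ of largest modulus drop out, and $r$ is the square of the largest remaining modulus.

The proof in [6], which is the only one we know of, works with a nonlinear recurrence for the error matrices. It uses the previously established convergence of the iterates and the semidefiniteness of the errors to control the quadratic term by an $\epsilon$-argument. It then bounds $r$ from above and from below by separate estimates. The argument is carried out once for each equation, with an additional monotonicity lemma for (2).

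The purpose of this note is to replace all of these steps by one scalar identity. Theorem 3 below contains both theorems of [6], including the critical case $\|A\|=\frac12$ of (1), and shows that the upper limit is a limit. Apart from elementary facts, we use only the spectral theorem and the fact that inversion reverses the order of positive definite matrices.

The tools are not new. Reducing a matrix iteration to iterations on eigenvalues is standard [9], and [6] also diagonalizes $A$ and observes that the error vanishes on the dominant eigenvectors. The scalar identity is the classical normal form of a Möbius map with two fixed points; see, for example, [1,11]. Related exact error formulas for matrix iterations appear in [2, Lemma 3.1] and [8]. Our contribution is the observation that the scalar identity makes the matrix estimates of [6] unnecessary.

## 2 Preliminaries

Assume that $\|A\|\le\frac12$ in the case of the plus equation. The parameter $\beta$ of [10] is the larger root of $x^2-x\pm\|A\|^2=0$, that is,
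$$\beta=\tfrac12\Big(1+\sqrt{1\mp4\|A\|^2}\Big)\ge\tfrac12. \tag{3}$$

Here is the classical scalar result, in the form that we need.

**Lemma 1** *Let $a>\frac12$, $b=1-a$ and $x_0\ge\frac12$, and let $x_{k+1}=1-ab/x_k$ for $k\ge 0$. Then*
$$x_k-a=\frac{(a-b)\,c\,q^k}{1-c\,q^k},\qquad\text{where}\quad q=\frac ba,\quad c=\frac{x_0-a}{x_0-b}, \tag{4}$$
*and $|q|<1$. In particular $x_k\to a$, and $|x_k-a|^{1/k}\to|q|$ if $x_0\ne a$.*

**PROOF.** Since $ab\le\frac14$, induction gives $x_k\ge\frac12>b$ for all $k$. Since $a+b=1$,
$$x_{k+1}-a=\frac{b\,(x_k-a)}{x_k},\qquad x_{k+1}-b=\frac{a\,(x_k-b)}{x_k}.$$
Dividing the first identity by the second and iterating, we get
$$\frac{x_k-a}{x_k-b}=c\,q^k .$$
Thus $1-cq^k=(a-b)/(x_k-b)>0$, and (4) follows. Finally, $|q|<1$ because $a+b$ and $a-b$ are positive. So the denominator in (4) tends to $1$, which gives both limits. $\square$

## 3 Convergence analysis for the normal case

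From now on $A$ is normal, and $\|A\|\le\frac12$ in the case of the plus equation. Write
$$A=U\operatorname{diag}(\lambda_1,\ldots,\lambda_n)U^*,\qquad \|A\|=|\lambda_1|\ge\cdots\ge|\lambda_n|,$$
with $U$ unitary, and put
$$a_i=\tfrac12\Big(1+\sqrt{1\mp4|\lambda_i|^2}\Big),\qquad b_i=1-a_i. \tag{5}$$
Then $a_1=\beta$ and $a_ib_i=\pm|\lambda_i|^2\le\frac14$. By induction, for every $\gamma\ge\frac12$ the iterates of Algorithm 1 are well defined and satisfy
$$X_k=U\operatorname{diag}(x_{k,1},\ldots,x_{k,n})U^*,\qquad x_{0,i}=\gamma,\qquad x_{k+1,i}=1-\frac{a_ib_i}{x_{k,i}}\ge\frac12. \tag{6}$$
The number $a_i$ is a fixed point of the $i$th recurrence.

The next lemma is the known formula for $X_L$. For (1) it was conjectured by Engwerda [3] and proved by Zhan and Xie [12], and it is quoted in [6]. To keep the note self-contained, we derive it by the usual comparison argument (cf. [4,5]).

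**Lemma 2** *For both equations, $X_L=U\operatorname{diag}(a_1,\ldots,a_n)U^*$.*

**PROOF.** The matrix $P$ on the right is a positive definite solution. Take $\gamma=1$ in (6). Then $X_k\to P$, since Lemma 1 applies when $a_i>\frac12$, and $x_{k,i}=\frac12+\frac1{2k+2}$ by induction when $a_i=\frac12$.

Let $X$ be any positive definite solution. For (1), we have $X\le I$ and $f$ preserves order, so $X\le X_k$ for all $k$. Hence $X\le P$. For (2), we have $I\le X$ and $f$ reverses order, so $X_{2k}\le X\le X_{2k+1}$ for all $k$. Hence $X=P$. $\square$

The eigenvalues of $X_L^{-1}A$ are therefore $\eta_i=\lambda_i/a_i$, and
$$|\eta_i|^2=\frac{|a_ib_i|}{a_i^2}=\left|\frac{b_i}{a_i}\right|=\left|\frac1{a_i}-1\right|. \tag{7}$$
As $|\lambda_i|$ increases from $0$, the number $a_i$ in (5) moves strictly monotonically away from $1$. So $|\eta_i|$ is a strictly increasing function of $|\lambda_i|$, and the two lists of moduli have the same order and the same ties.

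If all the $|\eta_i|$ are equal, then every $a_i$ equals $\beta$, and the initial matrix $\beta I$ is already $X_L$. The remaining case is the result of Fital and Guo.

**Theorem 3** *Consider either (1) with $A$ normal and $\|A\|\le\frac12$, or (2) with $A$ normal. Let the eigenvalues of $X_L^{-1}A$ satisfy*
$$|\eta_1|=\cdots=|\eta_{p-1}|>|\eta_p|\ge\cdots\ge|\eta_n|,$$
*where $2\le p\le n$. Then, for Algorithm 1 with $\gamma=\beta$,*
$$\lim_{k\to\infty}\|X_L-X_k\|^{1/k}=|\eta_p|^2<1 .$$

**PROOF.** For $i<p$ we have $|\lambda_i|=\|A\|$, so $a_i=\beta$. The $i$th recurrence in (6) starts at its fixed point and stays there. Hence
$$\|X_L-X_k\|=\max_{i\ge p}|x_{k,i}-a_i|. \tag{8}$$
For $i\ge p$ we have $|\lambda_i|<\|A\|$, so $a_i>\frac12$ and $a_i\ne\beta$. Lemma 1 and (7) give
$$|x_{k,i}-a_i|^{1/k}\to|b_i/a_i|=|\eta_i|^2<1 .$$
The largest of these finitely many limits is $|\eta_p|^2$. $\square$

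The critical case $\|A\|=\frac12$ of (1) needs no separate treatment here. A double root $a_i=b_i=\frac12$ can occur only for $i<p$, where the error is zero. Singular $A$ is also covered, since Lemma 1 allows $b=0$.

Substituting (4) into (8) gives the error itself. Under the hypotheses of Theorem 3, for every $k\ge0$,
$$\|X_L-X_k\|=\max_{i\ge p}\frac{(a_i-b_i)\,|c_i|\,|\eta_i|^{2k}}{1-c_i\,(\pm|\eta_i|^2)^k},\qquad c_i=\frac{\beta-a_i}{\beta-b_i}, \tag{9}$$
with the convention $0^0=1$.

## 4 Examples

We evaluate (9) exactly for one matrix in each equation.

**Example 1.** For the plus equation with $A=\operatorname{diag}(\frac12,\frac25)$ we have $\beta=\frac12$, $X_L=\operatorname{diag}(\frac12,\frac45)$, $\eta_1=1$, $\eta_2=\frac12$ and $c_2=-1$. With $\gamma=\beta$,
$$\|X_L-X_k\|=\frac{3}{5(4^k+1)},$$
so the rate is $\frac14$. With $\gamma=1$, the error in the first diagonal entry is $1/(2k+2)$, and the convergence is sublinear.

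**Example 2.** For the minus equation with $A=\operatorname{diag}(\sqrt6,\sqrt2)$ we have $\beta=3$, $X_L=\operatorname{diag}(3,2)$, $\eta_1^2=\frac23$, $\eta_2^2=\frac12$ and $c_2=\frac14$. With $\gamma=\beta$,
$$\|X_L-X_k\|=\frac{3}{2^{k+2}-(-1)^k},$$
so the rate is $\frac12$. With $\gamma=1$, Lemma 1 gives the rate $\frac23$.

## 5 Conclusions

When $A$ is normal, with $\|A\|\le\frac12$ for the plus equation, the iteration from $\beta I$ consists of $n$ independent scalar recurrences. Those belonging to eigenvalues of largest modulus start at their fixed points. In each of the others, every step multiplies the ratio $(x-a_i)/(x-b_i)$ by exactly $\pm|\eta_i|^2$. This one fact gives the convergence, its rate and the error at each step, for both equations. The splitting relies on normality, and we make no claim about non-normal matrices.
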